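# A short convergence analysis of affine scaling inexact dogleg methods for bound-constrained nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained convergence analysis is given for the affine scaling inexact dogleg method of Bellavia, Macconi and Pieraccini. Near a solution with nonsingular Jacobian, the linear model measures the distance from the trial point to the solution. This fact yields convergence of the whole sequence, acceptance of the first trial step and the superlinear or quadratic rate, with no estimate on the dogleg path. The hypotheses are those of the original theorems or weaker, except that two properties used in the original proofs are made explicit. Stationarity of limit points requires a nondegeneracy property of the scaling, which the Coleman–Li matrix has. Fast convergence to a boundary solution requires that the feasibility safeguard does not exclude the projected Newton step. Examples show that neither property can be omitted.

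**Key words:** bound-constrained equations, affine scaling, dogleg methods, inexact Newton methods, global and superlinear convergence.

## 1 Introduction

This paper is concerned with the problem

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n : l\le x\le u\}, \tag{1}$$

where $F:X\to\mathbb R^n$ is continuously differentiable on an open set $X\supseteq\Omega$. The bounds may be infinite, and $\Omega$ has nonempty interior.

Bellavia, Macconi and Pieraccini [1] solve (1) by combining the affine scaling of Coleman and Li [5] with the inexact dogleg of Pawlowski et al. [11]. They state a global convergence theorem [1, Theorem 3.2] and, as their main result, a theorem on superlinear and quadratic convergence [1, Theorem 3.3]. The proof of the first invokes two results of Eisenstat and Walker [8]. The proof of the second rests on three lemmas, two of which are deferred to [3]. It bounds the Cauchy step, the dogleg parameter, the trial step and the predicted reduction in turn. A journal version appeared as [4], and a companion method is studied in [2]. Our comparisons and corrections refer to the text of [1] only.

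Our aim is to prove both theorems directly. The main observation is that, near a nonsingular solution, *a step has a small model value if and only if it ends close to the solution*. Projection preserves the second property, and minimization along the dogleg preserves the first. Passing back and forth between them gives the rate without locating the step on the path. The same observation gives convergence of the whole sequence. We use no result from the literature. We also dispense with Assumptions 3, 4 and 6 of [1], and need Lipschitz continuity of $F'$ only for the quadratic rate.

The ingredients are classical. Comparison with a gradient step goes back to Powell [12], and Proposition 3.1 is a condensed form of the usual trust-region argument. The link between linear residuals and errors underlies the theory of Dembo, Eisenstat and Steihaug [7]. The trapping argument in Theorem 3.1(c) follows the idea of [8, Theorem 3.3]. Nonexpansiveness is the standard tool for projected Newton steps; see Kanzow and Klug [10]. The closest local argument we know is that of de Oliveira and Ferreira [6], who combine inequality (10) below with a projection for a method without globalization. Our contribution is to use this inequality together with its converse, which removes the analysis of the dogleg.

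We stress that two assertions of [1] are false if read literally.

- The proof of [1, Theorem 3.2] uses a positive lower bound on the scaled gradient near a nonstationary point. This bound, condition (N) below, does not follow from the stated assumptions.
- The proof of [1, Theorem 3.3] uses that the trial step is at least as good as the projected Newton step when the latter lies in the trust region. This is property (S3) below. The printed formula for the step may violate it near a boundary solution.

We prove these assertions under the properties that the original proofs use. For interior solutions we also prove the rate for the printed formula.

Section 2 describes the method and Section 3 contains the proofs. Section 4 gives counterexamples to the two literal statements, and Section 5 concludes.

### 1.1 Notation

Norms are Euclidean, and $B_\rho(y)$ is the open ball of radius $\rho$ about $y$. We write $F_k=F(x_k)$, and similarly for other functions. We set $f=\frac12\|F\|^2$, so that $\nabla f=F'^TF$. The projection onto $\Omega$ is $P$. It acts componentwise and is nonexpansive in each component. Convergence rates are Q-rates.

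## 2 The method

Following [1, 9], let $D(x)$ be a diagonal matrix such that, for $x\in\Omega$,

$$D_{ii}(x)\ \begin{cases}=0 & \text{if } x_i=l_i,\ \nabla f(x)_i>0,\ \text{ or } x_i=u_i,\ \nabla f(x)_i<0,\\ \ge 0 & \text{if } x_i\in\{l_i,u_i\},\ \nabla f(x)_i=0,\\ >0&\text{otherwise.}\end{cases} \tag{2}$$

Then $x$ is stationary for $\min_\Omega f$ exactly when $D(x)\nabla f(x)=0$.

Let $x_k\in\operatorname{int}(\Omega)$ be nonstationary. The model and the scaled gradient direction are

$$m_k(p)=\|F_k+F_k'p\|,\qquad d_k=-D_k\nabla f_k .$$

The trust region is $\|G_kp\|\le\Delta$, where either $G_k=I$ for all $k$ or $G_k=D_k^{-1/2}$ for all $k$. Given $\eta_k\in[0,1)$ and $\alpha_k\in(0,1)$, one computes an inexact Newton step $p_k^{IN}$ and its projected, shortened version $\bar p_k$:

$$m_k(p_k^{IN})\le\eta_k\|F_k\|, \tag{3}$$

$$\bar p_k=\alpha_k\big(P(x_k+p_k^{IN})-x_k\big). \tag{4}$$

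Fix $\theta\in(0,1)$, and let $\lambda_k=\sup\{t\ge0: x_k+td_k\in\Omega\}\in(0,\infty]$. Let $\tau'$ minimize $m_k(td_k)$ over $0\le t\le\Delta/\|G_kd_k\|$. The Cauchy step is

$$p_c=\begin{cases}\tau'd_k&\text{if }\tau'<\lambda_k,\\ \theta\lambda_kd_k&\text{otherwise.}\end{cases}$$

The trial step is sought on the line

$$q(\gamma)=(1-\gamma)p_c+\gamma\bar p_k,\qquad\gamma\in\mathbb R. \tag{5}$$

The values of $\gamma$ with $x_k+q(\gamma)\in\operatorname{int}(\Omega)$ form an open interval $(\bar\gamma_-,\bar\gamma_+)$ containing $[0,1]$. The trial step is $p(\Delta)=q(\gamma)$, where $\gamma$ solves

$$\min\{m_k(q(\gamma)) : \|G_kq(\gamma)\|\le\Delta,\ \ \theta\bar\gamma_-\le\gamma\le\gamma_{\max}\}. \tag{6}$$

We consider two rules:

$$\text{(A)}\quad\gamma_{\max}=\max\{1,\theta\bar\gamma_+\},\qquad\qquad\text{(B)}\quad\gamma_{\max}=\theta\bar\gamma_+ .$$

Rule (B) gives the formula printed in [1], apart from a misprint of min for max in the branch for negative $\gamma$. Rule (A) never cuts into the strictly feasible segment $\gamma\in[0,1]$, as the proof of [1, Theorem 3.3] presupposes.

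With $\mathrm{pred}_k(\Delta)=\|F_k\|-m_k(p(\Delta))$, the trial step is accepted if

$$\|F_k\|-\|F(x_k+p(\Delta))\|\ge\beta\,\mathrm{pred}_k(\Delta). \tag{7}$$

> **AS_ID method**
>
> Given $x_0\in\operatorname{int}(\Omega)$, $\Delta_{\min}>0$ and $\beta,\delta,\theta\in(0,1)$, for $k=0,1,\dots$
>
> 1. Choose $\bar\Delta_k>\Delta_{\min}$, $\eta_k$ and $\alpha_k$. Compute $p_k^{IN}$ and $\bar p_k$.
> 2. Set $\Delta_k=\bar\Delta_k$. While (7) fails for $\Delta=\Delta_k$, replace $\Delta_k$ by $\delta\Delta_k$.
> 3. Set $x_{k+1}=x_k+p(\Delta_k)$.

As in [1], a step satisfying (3) is taken to be available. The method stops at a stationary iterate, so the convergence theorems concern infinite sequences of nonstationary points.

## 3 Convergence analysis

The global results use Assumptions 1 and 2 of [1].

**Assumption 1.** The sequence $\{x_k\}$ is bounded.

**Assumption 2.** The matrix $D$ satisfies (2) and is bounded on bounded subsets of $\Omega$. Moreover, $\inf_k\lambda_k>0$ if $\{\nabla f_k\}$ is bounded.

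### 3.1 Finite termination

We first record the properties of the trial step that will be used.

**Lemma 3.1** *Under either rule:*

**(S1)** *$x_k+p(\Delta)\in\operatorname{int}(\Omega)$ and $\|G_kp(\Delta)\|\le\Delta$;*

**(S2)** *$m_k(p(\Delta))\le m_k(p_c)\le m_k(td_k)$ whenever $0\le t\le\theta\lambda_k$ and $t\|G_kd_k\|\le\Delta$.*

*Under rule (A), and under rule (B) when $\theta\bar\gamma_+\ge1$, also:*

**(S3)** *$m_k(p(\Delta))\le m_k(\bar p_k)$ whenever $\|G_k\bar p_k\|\le\Delta$.*

*Proof.* The constraints in (6) give (S1). Comparison with $\gamma=1$ gives (S3), and comparison with $\gamma=0$ gives the first inequality in (S2). The second is clear if $p_c=\tau'd_k$. Otherwise $t\le\theta\lambda_k<\tau'$, and the convex function $t\mapsto m_k(td_k)$ is nonincreasing on $[0,\tau']$. $\square$

Taking $t=0$ in (S2) gives $\mathrm{pred}_k\ge0$. By (7), $\{\|F_k\|\}$ is therefore nonincreasing. The next result serves for both finite termination and global convergence.

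**Proposition 3.1** *Given $C\ge1$ and $\varepsilon\in(0,1]$, there is $\kappa>0$ with the following property. At every iteration such that $\|D_k^{1/2}\nabla f_k\|^2\ge\varepsilon$ and*

$$\max\Big\{\|x_k\|,\ \|F_k\|,\ \|F_k'd_k\|^2,\ \|G_kd_k\|,\ \|G_k^{-1}\|,\ \frac1{\theta\lambda_k}\Big\}\le C, \tag{8}$$

*the loop in Step 2 terminates and $\|F_k\|-\|F_{k+1}\|\ge\kappa$.*

*Proof.* The value $t=\min\{\Delta,\varepsilon\}/C$ is admissible in (S2) and satisfies $t\|F_k'd_k\|^2\le\varepsilon$. Since $m_k(p(\Delta))\le\|F_k\|\le C$,

$$2C\,\mathrm{pred}_k(\Delta)\ \ge\ \|F_k\|^2-m_k(td_k)^2\ =\ 2t\|D_k^{1/2}\nabla f_k\|^2-t^2\|F_k'd_k\|^2\ \ge\ t\varepsilon .$$

Thus, with $c=\varepsilon/(2C^2)$,

$$\mathrm{pred}_k(\Delta)\ge c\min\{\Delta,\varepsilon\}. \tag{9}$$

By (S1), $\|p(\Delta)\|\le C\Delta$. Also, $F'$ is uniformly continuous on the compact convex set $\{x\in\Omega:\|x\|\le2C\}$. Hence there is $\hat\Delta\in(0,\varepsilon]$, independent of $k$, such that for $\Delta\le\hat\Delta$,

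$$\|F(x_k+p(\Delta))-F_k-F_k'p(\Delta)\|\le(1-\beta)c\Delta\le(1-\beta)\,\mathrm{pred}_k(\Delta).$$

This implies (7), so the loop ends with $\Delta_k\ge\min\{\Delta_{\min},\delta\hat\Delta\}$. By (7) and (9), we may take $\kappa=\beta c\min\{\Delta_{\min},\delta\hat\Delta\}$. $\square$

Any single nonstationary iterate satisfies the hypotheses for some $C$ and $\varepsilon$. Hence Step 2 always terminates.

### 3.2 Global convergence

The following lemma compares the model with the distance to a solution.

**Lemma 3.2** *Let $x^*$ solve (1) with $F'(x^*)$ nonsingular, and set $r(x)=\|F(x)+F'(x)(x^*-x)\|$. There are $\rho,M>0$ such that, for all $x\in B_\rho(x^*)$ and $p\in\mathbb R^n$,*

$$\|x+p-x^*\|\le M\big(\|F(x)+F'(x)p\|+r(x)\big), \tag{10}$$

$$\|F(x)+F'(x)p\|\le M\|x+p-x^*\|+r(x). \tag{11}$$

*As $x\to x^*$,*

$$r(x)=o(\|x-x^*\|),\qquad \|F(x)\|=O(\|x-x^*\|),\qquad\|x-x^*\|=O(\|F(x)\|). \tag{12}$$

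*If $F'$ is Lipschitz continuous near $x^*$, then $r(x)=O(\|x-x^*\|^2)$.*

*Proof.* Choose a ball $B_\rho(x^*)\subset X$ on which $\|F'\|$ and $\|F'^{-1}\|$ are bounded by some $M$. Both (10) and (11) follow from the identity

$$F(x)+F'(x)p=F'(x)(x+p-x^*)+\big[F(x)+F'(x)(x^*-x)\big].$$

The bracket equals $\int_0^1[F'(x^*+t(x-x^*))-F'(x)](x-x^*)\,dt$, which gives both estimates of $r$. Setting $p=0$ in (10) and (11) gives the rest of (12). $\square$

To conclude that a limit point $x^*\in\Omega$ is stationary, we need the condition

$$D(x^*)\nabla f(x^*)\ne0\quad\Longrightarrow\quad\liminf_{x\to x^*,\ x\in\operatorname{int}(\Omega)}\|D(x)^{1/2}\nabla f(x)\|>0. \tag{N}$$

It holds if each entry $D_{ii}$ with $D_{ii}(x^*)\nabla f(x^*)_i\neq0$ is bounded away from zero near $x^*$. This covers three cases:

- Every continuous scaling satisfies (N).
- The Coleman–Li scaling satisfies (N). Where $\nabla f(x)_i\ne0$, its entry is $u_i-x_i$, $x_i-l_i$ or $1$, according to the sign of $\nabla f(x)_i$ and the finiteness of the corresponding bound. The entry is therefore continuous at such points.
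- Condition (N) holds at interior points near which $D^{-1}$ is bounded, as in Assumption 6 of [1].

**Theorem 3.1** *Let Assumptions 1 and 2 hold, and let either rule be used.*

*(a) $\|D_k^{1/2}\nabla f_k\|\to0$.*

*(b) Every limit point $x^*$ at which (N) holds is stationary. If, in addition, $x^*\in\operatorname{int}(\Omega)$ and $F'(x^*)$ is nonsingular, then $\|F_k\|\to0$ and all limit points solve (1).*

*(c) If a limit point $x^*\in\Omega$ satisfies $F(x^*)=0$ and $F'(x^*)$ is nonsingular, then $x_k\to x^*$.*

*Proof.* (a) The matrices $G_kD_k$ and $G_k^{-1}$ are each one of $I$, $D_k^{1/2}$, $D_k$. The assumptions therefore provide one $C$ for which (8) holds for all $k$. Since $\{\|F_k\|\}$ is nonincreasing, $\|F_k\|-\|F_{k+1}\|\to0$. By Proposition 3.1, for each $\varepsilon\in(0,1]$ only finitely many $k$ satisfy $\|D_k^{1/2}\nabla f_k\|^2\ge\varepsilon$.

(b) Stationarity follows from (a) and (N). At an interior point $D(x^*)$ is nonsingular, so $F'(x^*)^TF(x^*)=0$. If $F'(x^*)$ is nonsingular, then $F(x^*)=0$, and monotonicity gives $\|F_k\|\to0$.

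(c) Again $\|F_k\|\to0$ monotonically. By (12), we may shrink $\rho$ in Lemma 3.2 so that $r\le\|F\|$ on $B_\rho(x^*)$. Since $m_k(x_{k+1}-x_k)\le\|F_k\|$, inequality (10) gives

$$x_k\in B_\rho(x^*)\quad\Longrightarrow\quad\|x_{k+1}-x^*\|\le2M\|F_k\|.$$

Choose $k_0$ with $x_{k_0}\in B_\rho(x^*)$ and $2M\|F_{k_0}\|<\rho$. By induction, all later iterates lie in the ball, and the same bound gives $x_k\to x^*$. $\square$

### 3.3 Superlinear convergence

The main result needs no further lemmas.

**Theorem 3.2** *Let $x_k\to x^*$, where $x^*$ solves (1) and $F'(x^*)$ is nonsingular. Suppose that $\eta_k\to0$, $\alpha_k\to1$, and*

- *either $G_k=I$, or $G_k=D_k^{-1/2}$ and $\|G_kp_k^{IN}\|\to0$;*
- *either the trial steps satisfy (S3), as they do under rule (A), or rule (B) is used and $x^*\in\operatorname{int}(\Omega)$.*

*Then $p(\bar\Delta_k)$ satisfies (7) for all large $k$, and $x_k\to x^*$ superlinearly. If, moreover, $F'$ is Lipschitz continuous near $x^*$, $\eta_k=O(\|F_k\|)$ and $1-\alpha_k=O(\|F_k\|)$, then the convergence is quadratic.*

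*Proof.* Set

$$e_k=\|x_k-x^*\|,\qquad\varepsilon_k=(\eta_k+1-\alpha_k)\,e_k+r(x_k).$$

By (12), $\varepsilon_k=o(e_k)$, and hence $\varepsilon_k=o(\|F_k\|)$. By (10) and (11), for any sequence of steps $s_k$,

$$m_k(s_k)=O(\varepsilon_k)\quad\Longleftrightarrow\quad\|x_k+s_k-x^*\|=O(\varepsilon_k). \tag{13}$$

Call such a sequence *accurate*. We show in turn that $p_k^{IN}$, $\bar p_k$ and $p(\bar\Delta_k)$ are accurate.

The steps $p_k^{IN}$ are accurate by the left side of (13), because $m_k(p_k^{IN})\le\eta_k\|F_k\|=O(\eta_ke_k)$. In particular, $p_k^{IN}\to0$.

The steps $\bar p_k$ are accurate by the right side. Indeed, $P$ is nonexpansive and $P(x^*)=x^*$, so (4) gives

$$\|x_k+\bar p_k-x^*\|\le\alpha_k\|x_k+p_k^{IN}-x^*\|+(1-\alpha_k)e_k=O(\varepsilon_k).$$

Next, $|(\bar p_k)_i|\le|(p_k^{IN})_i|$ and $G_k$ is diagonal, so $\|G_k\bar p_k\|\le\|G_kp_k^{IN}\|\to0$. Since $\bar\Delta_k>\Delta_{\min}$, property (S3) gives $m_k(p(\bar\Delta_k))\le m_k(\bar p_k)$ for large $k$. Thus the steps $p(\bar\Delta_k)$ are accurate by the left side of (13).

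By the right side and (12),

$$\|F(x_k+p(\bar\Delta_k))\|=O(\varepsilon_k)=o(\|F_k\|).$$

Hence, for large $k$,

$$\|F_k\|-\|F(x_k+p(\bar\Delta_k))\|\ge\beta\|F_k\|\ge\beta\,\mathrm{pred}_k(\bar\Delta_k).$$

The first trial step is therefore accepted, and $e_{k+1}=O(\varepsilon_k)=o(e_k)$. Under the additional hypotheses, Lemma 3.2 gives $\varepsilon_k=O(e_k^2)$.

It remains to justify the use of (S3) under rule (B) when $x^*$ is interior. Since $m_k(p_c)\le\|F_k\|$, inequality (10) gives $x_k+p_c\to x^*$. Also $x_k+\bar p_k\to x^*$, so $x_k+q(1/\theta)\to x^*$ by (5). These points are eventually interior, which means $\theta\bar\gamma_+>1$. Lemma 3.1 then gives (S3). $\square$

## 4 Two examples

In both examples $n=1$ and $F(x)=x$. The model is exact, so every trial step is accepted. We take $\Delta_{\min}=1/4$.

**Example 4.1 (condition (N) cannot be omitted).** Let $\Omega=\mathbb R$, $D(x)=(x-1)^2$ for $x\ne1$, and $D(1)=1$. Assumption 2 holds, with $\lambda_k=\infty$. Take $G_k=D_k^{-1/2}$, $\bar\Delta_k=1/2$ and $x_0=2$.

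If $x_k>1$, the trust region is $|p|\le(x_k-1)/2$. The unique minimizer of the model on it is the Cauchy step $-(x_k-1)/2$, which is therefore the trial step. Hence $x_k=1+2^{-k}$, and Assumption 1 holds.

The limit $x^*=1$ is interior and $F'(x^*)=1$, but $x^*$ is not stationary and $F_k\not\to0$. Thus the first two assertions of [1, Theorem 3.2] do not follow from Assumptions 1 and 2 alone.

**Example 4.2 (rule (B) at a boundary solution).** Let $\Omega=[0,\infty)$, with the Coleman–Li scaling $D(x)=x$. Take $G_k=I$, $\bar\Delta_k=1$, $\eta_k=0$, $\alpha_k=1-x_k$ and $0<x_0<1-\theta$.

If $0<x_k<1-\theta$, then $d_k=-x_k^2$ and $\tau'=\lambda_k=1/x_k$. Hence $p_c=-\theta x_k$ and $\bar p_k=-\alpha_kx_k$, with $\alpha_k>\theta$. It follows that

$$x_k+q(\gamma)=(1-\theta)\Big(1-\frac{\gamma}{\bar\gamma_+}\Big)x_k,\qquad\bar\gamma_+=\frac{1-\theta}{\alpha_k-\theta}.$$

On $[0,\bar\gamma_+]$ the model decreases and the trust-region constraint is inactive, so (6) selects $\gamma=\gamma_{\max}$. Rule (B) gives

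$$x_{k+1}=(1-\theta)^2x_k\qquad\text{for all }k.$$

All hypotheses of [1, Theorem 3.3] hold, including those for the quadratic rate, yet the convergence is only linear. Rule (A) gives $x_{k+1}=\min\{x_k^2,(1-\theta)^2x_k\}$, in agreement with Theorem 3.2.

## 5 Final remarks

The convergence theory of the AS_ID method reduces to two comparisons of model values. Comparison with a scaled gradient step drives the scaled gradient to zero, and under (N) this makes limit points stationary. Comparison with the projected Newton step, property (S3), gives the fast rate at a nonsingular solution through Lemma 3.2. The shape of the path is used only to verify (S1)–(S3), so the analysis also applies to other step selections with these properties.

The failure in Example 4.2 would be hard to observe with the value $\theta=0.99995$ used in [1], since the linear factor is then $2.5\cdot10^{-9}$. Replacing $\theta\bar\gamma_+$ by $\max\{1,\theta\bar\gamma_+\}$ removes it at no cost.
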